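\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\En}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\ind}[1]{\mathbf I\{#1\}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Does agnostic kernel prediction require data interpolation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension $d\ge 8$, the Nadaraya-Watson estimator can have vanishing worst-case excess square loss only if its kernel is unbounded. For monotone kernels, this means that it must interpolate the data. Square integrable kernels with vanishing worst-case excess loss exist if and only if $d\le 7$. For $d\ge8$, a singularity $|u|^{-(d-2)}$ is enough, and the exponent cannot be lowered by more than $22/d$.
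\end{abstract}

\section{Introduction}

This paper describes a classical setting in which a kernel smoother has to interpolate in order to be consistent. The phenomenon occurs in every dimension from eight on.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\reals^d\times\reals$ with regression function $f(x)=\En[Y|X=x]$. \citet{BRT} studied the Nadaraya-Watson estimator
\begin{align}\label{eq:NW}
f_n(x)=\frac{\sum_{i=1}^n Y_i K\big(\frac{x-X_i}{h}\big)}{\sum_{i=1}^n K\big(\frac{x-X_i}{h}\big)}
\end{align}
with a kernel that behaves like $|u|^{-a}$ at the origin, where $|\cdot|$ is the Euclidean norm. The singularity makes $f_n$ interpolate the data. Their condition $a<d/2$ makes $K$ square integrable, and this yields the minimax rate of estimation on the H\"older class $\Sigma(\beta,L)$. They deduced the same rate for the excess loss
\begin{align}\label{eq:excess}
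\En(f_n(X)-Y)^2-\inf_{g\in\Sigma(\beta,L)}\En(g(X)-Y)^2,
\end{align}
provided that the model is well specified, that is, $f\in\Sigma(\beta,L)$.

The appeal of \eqref{eq:excess} as a criterion is that it makes sense with no assumption on $f$. We ask how far the conclusion of \citet{BRT} extends to this agnostic setting. We keep their assumption that the design density is bounded above and below, and we begin with the modest requirement that the worst case of \eqref{eq:excess} tend to zero.

Their kernels do not meet this requirement, nor does any other compactly supported kernel. For $d\le7$, we construct a square integrable kernel that does. For $d\ge8$, we prove that there is none: with any square integrable kernel, and hence with any bounded one, the estimator can be worse than the prediction $0$ by a constant. What is needed is a singularity of order nearly $d-2$, which in high dimension is almost twice the limit $d/2$. The Yukawa potential has a singularity of order exactly $d-2$. We show that it works, and that for $d\ge5$ no estimator has a better rate.

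\paragraph{Prior work}
Interpolation by singular kernels goes back to \citet{Shepard}, and \citet{DGK} proved the first consistency result. \citet{CST} extended the optimal rates of \citet{BRT} to all orders of smoothness and made them adaptive, again with square integrable kernels in a well-specified model. Other exponents are studied in \citep{BKS}, and adversarial risk in \citep{PY}. These papers ask whether interpolation is harmful. That fitting the data can be necessary was shown by \citet{Feldman} for long-tailed discrete distributions and by \citet{CDK} for high-dimensional linear regression.

\citet{RST} bound the excess loss for general classes. For $\Sigma(\beta,L)$ with $d>2\beta$, their aggregation procedure has rate $n^{-\beta/d}$. They also prove a lower bound $n^{-\beta/(d-\beta)}$ for a class with the same entropy. We use a version of this lower bound as a benchmark and claim no novelty for it.

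Our condition on the kernel turns out to be a form of \emph{weighted positivity}, which Maz'ya introduced in the study of boundary regularity for elliptic equations. Among dimensions $d>4$, the operator $\Delta^2$ is positive with the weight of its fundamental solution exactly for $d=5,6,7$; see \citep{Mazya}. \citet{E99,E00} treated ordinary differential operators and fractional Laplacians. Maz'ya's theorem suggested our example for $d\le7$, where the task is to make the kernel integrable without losing positivity. Those results concern particular operators, whereas our lower bound has to exclude all kernels at once. We have not found that bound, or the link between weighted positivity and regression, in the literature.

\section{Main Results}

Fix $\beta\in(0,1]$ and $L>0$, and let $\Sigma(\beta,L)$ be the set of $g:\reals^d\to\reals$ with $|g(x)-g(y)|\le L|x-y|^\beta$ for all $x,y$. For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of distributions of $(X,Y)$ with the following properties.
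\begin{itemize}
\item[(A1)] $|Y|\le1$.
\item[(A2)] $X$ takes values in $\Omega=[0,1]^d$ and has a density $p$ with $1/\kappa\le p\le\kappa$ on $\Omega$.
\end{itemize}
We write $R_\kappa(f_n)$ for the supremum of \eqref{eq:excess} over $\mathcal P_\kappa$.

A \emph{kernel} is a probability density $K$ on $\reals^d$ that is bounded away from zero near the origin. No symmetry or smoothness is assumed. We set $f_n(x)=0$ when the denominator in \eqref{eq:NW} vanishes. If $K$ is a nonincreasing function of a norm and is unbounded, then $K(u)\to\infty$ as $u\to0$. In that case $f_n(x)\to Y_i$ as $x\to X_i$, and the estimator interpolates. A deterministic sequence of bandwidths $h=h_n$ is \emph{admissible} if $h\to0$ and $nh^d\to\infty$.

\begin{definition}
A kernel is \emph{agnostic} if $R_\kappa(f_n)\to0$ for every $\kappa\ge1$ and every admissible sequence of bandwidths.
\end{definition}

Let $U,U'$ be independent with density $K$. For a bounded measurable $\mu:\reals^d\to\reals$, put
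$$Q(\mu)=2\,\En[\mu(U)\mu(U+U')]-(\En\mu(U))^2 .$$

\begin{theorem}\label{thm:crit}
A kernel is agnostic if and only if $Q(\mu)\ge0$ for all bounded measurable $\mu$. If it is not agnostic, there are $\kappa\ge1$ and $c>0$, depending only on $K$, with the following property. For every admissible sequence of bandwidths and all large $n$, some distribution in $\mathcal P_\kappa$ satisfies
$$\En(f_n(X)-Y)^2\ge\En Y^2+c .$$
\end{theorem}

A kernel that is not agnostic therefore fails against every reference class containing the zero function, however small the class is. The next theorem is our main result.

\begin{theorem}\label{thm:high}
Let $d\ge8$ and
$$\theta_d=\frac1{d-4}\min\Big\{4,\ \frac{2(d+1)}{d-5}\Big\}\le1 .$$
Every agnostic kernel on $\reals^d$ satisfies $\int K^{1+\theta_d}=\infty$. In particular, it is neither bounded nor square integrable. If it obeys $K(u)\le C|u|^{-a}$ for some $a\ge0$, then
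$$a\ge\max\{d-4,\ d-2-22/d\}.$$
\end{theorem}

For square integrable kernels, the dimension in Theorem~\ref{thm:high} is sharp.

\begin{theorem}\label{thm:low}
There is $m\in(0,1)$ such that, for every $d\le7$, the kernel on $\reals^d$ with characteristic function
\begin{align}\label{eq:Km}
\frac{m^2}{(m^2+|\xi|^2)(1+|\xi|^2)}
\end{align}
is square integrable and agnostic. With $h=n^{-1/(2\beta+d)}$, it retains the rate $n^{-2\beta/(2\beta+d)}$ when $f\in\Sigma(\beta,L)$.
\end{theorem}

The exponent in Theorem~\ref{thm:high} is sharp up to $22/d$. To see this, consider the Yukawa kernel
$$G(u)=\int_0^\infty(4\pi t)^{-d/2}e^{-t-|u|^2/(4t)}\,dt,$$
the fundamental solution of $1-\Delta$. For $d\ge3$, it is of order $|u|^{-(d-2)}$ near the origin.

\begin{theorem}\label{thm:rate}
The kernel $G$ is agnostic in every dimension. Moreover, the following bounds hold for $n\ge2$, with constants $c,C>0$ that do not depend on $n$.
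\begin{itemize}
\item[(i)] If $d\ge5$, $K=G$ and $h=n^{-\frac{2-\beta}{2(d-\beta)}}$, then $R_\kappa(f_n)\le Cn^{-\beta/(d-\beta)}$. For $\beta=1$, suitable bandwidths give $Cn^{-2/(2+d)}$ if $d\le3$ and $C(\log n/n)^{1/3}$ if $d=4$.
\item[(ii)] If $d\ge2$, every estimator $\tilde f_n$ has $R_1(\tilde f_n)\ge cn^{-\beta/(d-\beta)}$.
\item[(iii)] If $d\ge2$, $K$ is bounded and $n^{-1/d}\le h\le1$, then $R_1(f_n)\ge cn^{-\beta/d}$.
\end{itemize}
\end{theorem}

Thus, for the Lipschitz class, the interpolating kernel $G$ beats all bounded kernels by a power of $n$ as soon as $d\ge3$, even under the uniform design.

\section{Examples}

The criterion of Theorem~\ref{thm:crit} is easy to apply to familiar kernels.

\paragraph{Compact support.} No compactly supported kernel is agnostic, in any dimension. This covers the three kernels of \citet{BRT}. Let $\rho$ be the essential supremum of $|U|$. The support of $U$ contains a point of norm $\rho>0$, so $|U+U'|>\rho$ with positive probability. Take $\mu=1$ on $\{|u|\le\rho\}$ and $\mu=-t$ elsewhere. Then $Q(\mu)<0$ for large $t$.

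\paragraph{The Gaussian kernel.} The standard Gaussian density is not agnostic either, although its Fourier transform is positive. For $\mu(u)=e^{(1+i\pi)u_1}$,
$$Q(\operatorname{Re}\mu)+Q(\operatorname{Im}\mu)\le2\,\En e^{2U_1}\cdot\operatorname{Re}e^{(1+i\pi)^2/2}<0 .$$
Truncating the real or the imaginary part gives a bounded function with $Q<0$.

\paragraph{Resolvent kernels.} Suppose $U$ is the position of a L\'evy process $(Z_t)$ at an independent standard exponential time $\tau$. By Kac's moment formula \citep[see][]{FP}, the first two moments of $\int_0^\tau\mu(Z_t)dt$ are $\En\mu(U)$ and $2\En[\mu(U)\mu(U+U')]$. So $Q(\mu)$ is a variance, and every kernel of this form is agnostic. Brownian motion gives $G$.

\section{Proofs}

Let $\norm{\cdot}$ and $\inner{\cdot,\cdot}$ denote the norm and inner product of $L_2(P_X)$, and extend $p$ by zero outside $\Omega$. The excess loss \eqref{eq:excess} equals $\En\norm{f_n-f}^2-\inf_g\norm{g-f}^2$. Clipping $g$ to $[-1,1]$ keeps it in $\Sigma(\beta,L)$ and does not increase $\norm{g-f}$, so we only consider $|g|\le1$. For $h\le1$, define
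$$K_h(u)=h^{-d}K(u/h),\qquad q=K_h*p,\qquad Tf=\frac{K_h*(fp)}{q}.$$
Note that $q$ is the density of $X+hU$ when $X$ and $U$ are independent. Fix $c_0>0$ and $r_0\in(0,1/2]$ such that $K(u)\ge c_0$ for $|u|\le r_0$. Then (A2) gives $c\le q\le\kappa$ on $\Omega$. Here and below, $c$ and $C$ are positive constants depending only on $d,K,\kappa,\beta,L$.

We will use twice that $Q(\mu_j)\to Q(\mu)$ whenever $\mu_j\to\mu$ boundedly and almost everywhere. This holds because $U$ and $U+U'$ have densities.

\subsection{Bounding the Stochastic Error}

Since $f-Tf$ need not be small, we must control the mean of $f_n-Tf$ as accurately as its second moment. We must also do so without square integrability. Put
$$V(N)=\int\min\{K,K^2/N\}.$$
By dominated convergence, $V(N)\to0$ as $N\to\infty$.

\begin{lemma}\label{lem:stoch}
Under (A1) and (A2),
$\big|\,\En\norm{f_n-f}^2-\norm{Tf-f}^2\big|\le CV(nh^d)$.
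\end{lemma}

\begin{proof}
Fix $x\in\Omega$, and let $D=f_n(x)-Tf(x)$, $Z_i=K_h(x-X_i)/q(x)$ and $\eta_i=Y_i-Tf(x)$. Then $|D|\le2$, $|\eta_i|\le2$, $\En Z_i=1$ and $\En Z_i\eta_i=0$. Let $v=\En\min\{Z_1,Z_1^2/n\}\le1$. A change of variables gives $v\le CV(nh^d)$. Define
$$S=\frac1n\sum_iZ_i\ind{Z_i\le n},\qquad A=\frac1n\sum_iZ_i\eta_i\ind{Z_i\le n}.$$
Both $\En Z_1\ind{Z_1>n}$ and $n^{-1}\En Z_1^2\ind{Z_1\le n}$ are at most $v$. Hence the event $\mathcal B=\{\max_iZ_i>n\}$ has probability at most $v$, and
$$\En(1-S)^2\le2v,\qquad|\En A|\le2v,\qquad\En A^2\le8v .$$
Outside $\mathcal B$ we have $DS=A$, also when $S=0$. There, $D=A+D(1-S)$. It follows that $\En D^2\le2\En A^2+8\En(1-S)^2+4v\le36v$. By the Cauchy-Schwarz inequality,
$$|\En D|\le|\En A|+\En|D(1-S)|+\En[(2+|A|)\ind{\mathcal B}]\le16v .$$
Now expand $(D+Tf(x)-f(x))^2$, take expectations, and integrate against $p$.
\end{proof}

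\subsection{An Identity for the Bias}

The operator $T$ depends on the design in a nonlinear way. Passing to its adjoint removes this difficulty.

\begin{lemma}\label{lem:adj}
Let $\varphi$ be bounded on $\Omega$. Set $\mu=\varphi p/q$ on $\Omega$ and $\mu=0$ elsewhere, and put $T^*\varphi(z)=\En\mu(z+hU)$. Then $\inner{T\psi,\varphi}=\inner{\psi,T^*\varphi}$ for all bounded $\psi$, and
$$\norm{\varphi}^2-\norm{\varphi-T^*\varphi}^2=\int Q\big(\mu(z+h\,\cdot)\big)\,p(z)\,dz .$$
\end{lemma}

\begin{proof}
Both inner products equal $\iint K_h(x-z)\psi(z)p(z)\mu(x)\,dx\,dz$. Take $X,U,U'$ independent. Since $\varphi p=\mu q$ and $q$ is the density of $X+hU$,
$$\inner{\varphi,T^*\varphi}=\int q(y)\mu(y)\,\En\mu(y+hU')\,dy=\En\big[\mu(X+hU)\,\mu(X+hU+hU')\big].$$
Also $\norm{T^*\varphi}^2=\int(\En\mu(z+hU))^2p(z)dz$. Subtract the second identity from twice the first.
\end{proof}

\subsection{A Convolution Inequality for $d\ge8$}

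\begin{lemma}\label{lem:sphere}
Let $d\ge8$, and let $W,W'$ be independent with the same radial density on $\reals^d$. For $t=d-4$ and for $t=(d-4)\theta_d$,
$$\En\Big(\frac{|W'|}{|W-W'|}\Big)^t<\frac12 .$$
\end{lemma}

\begin{proof}
Let $\omega$ be uniform on the unit sphere, let $e$ be the first basis vector, and put $M_t(r)=\En|e-r\omega|^{-t}$. Symmetrize in $W,W'$ and condition on their lengths. The expectation becomes $\frac12\En[(1+r^t)M_t(r)]$, where $r$ is the ratio of the smaller length to the larger. Since $0<r<1$ almost surely, it is enough to prove
\begin{align}\label{eq:sphere}
(1+r^t)M_t(r)<1,\qquad0<r<1 .
\end{align}

\emph{The case $t=d-4$.} The function $F(x)=|x|^{4-d}$ is biharmonic away from $0$, and $\Delta F(e)=2(4-d)$. The mean value formula for biharmonic functions gives
$$M_{d-4}(r)=F(e)+\frac{r^2}{2d}\Delta F(e)=1-\Big(1-\frac4d\Big)r^2 .$$
For $d\ge8$, the left side of \eqref{eq:sphere} is therefore at most
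$$(1+r^4)(1-r^2/2)=1-r^2(1-r^2)^2/2<1 .$$

\emph{The case $t=4$.} Put $\rho=2r/(1+r^2)<1$. For any $\alpha>0$,
\begin{align}\label{eq:series}
(1+r^2)^\alpha M_{2\alpha}(r)=\En(1-\rho\omega_1)^{-\alpha}=\sum_{k\ge0}\frac{\alpha(\alpha+1)\cdots(\alpha+2k-1)}{(2k)!}\,\rho^{2k}\,\En\omega_1^{2k}.
\end{align}
The moments $\En\omega_1^{2k}=\prod_{j=0}^{k-1}\frac{1+2j}{d+2j}$ are nonincreasing in $d$. So $M_4(r)$ is at most its value in dimension $8$, which the first case covers.

\emph{The case $t=2\alpha$ with $\alpha=\frac{d+1}{d-5}$ and $d>11$.} Write $\alpha=1+2\eta$ with $\eta=3/(d-5)$, so that $1<\alpha<2$. The variable $(1-\omega_1)/2$ has the Beta distribution with both parameters $(d-1)/2$. This gives $\En(1-\omega_1)^{-2}=\frac{d-2}{d-5}=1+\eta$. The coefficients in \eqref{eq:series} are nonnegative and nondecreasing in $\alpha$, so
$$(1+r^2)^\alpha M_{2\alpha}(r)\le1+\rho^2\big(\En(1-\omega_1)^{-2}-1\big)=1+\eta\rho^2 .$$
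The function $s\mapsto(1+r^{2s})/(1+r^2)^s$ is convex. It equals $1$ at $s=1$ and $1-\rho^2/2$ at $s=2$, so it is at most $1-\eta\rho^2$ at $s=\alpha$. The left side of \eqref{eq:sphere} is thus at most $1-\eta^2\rho^4<1$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $d\ge8$ and $\theta=\theta_d$. If $K\ge0$ and $0<\int K^{1+\theta}<\infty$, then
$$\iint K(x)^{1+\theta}K(y-x)K(y)^\theta\,dx\,dy<\frac12\Big(\int K^{1+\theta}\Big)^2 .$$
\end{lemma}

\begin{proof}
By homogeneity, assume $\int K^{1+\theta}=1$. Riesz's rearrangement inequality \citep[Theorem~3.7]{LL} says that, for nonnegative $F_1,F_2,F_3$ whose positive superlevel sets have finite measure, $\iint F_1(x)F_2(x-y)F_3(y)\,dx\,dy$ does not decrease when each function is replaced by its symmetric decreasing rearrangement. Rearrangement preserves integrals, commutes with powers, and is unchanged by reflecting the function. We may therefore assume that $K$ is radial.

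Let $s=|y-x|/|y|$ and $b=d-4$. The weighted inequality of arithmetic and geometric means gives
$$K(y-x)K(y)^\theta\le\frac1{1+\theta}K(y-x)^{1+\theta}s^{\theta b}+\frac\theta{1+\theta}K(y)^{1+\theta}s^{-b}.$$
Multiply by $K(x)^{1+\theta}$ and integrate. If $W,W'$ are independent with density $K^{1+\theta}$, the resulting upper bound is
$$\frac1{1+\theta}\,\En\Big(\frac{|W'|}{|W+W'|}\Big)^{\theta b}+\frac\theta{1+\theta}\,\En\Big(\frac{|W'|}{|W-W'|}\Big)^{b}.$$
Since $W$ is symmetric, both expectations are less than $1/2$ by Lemma~\ref{lem:sphere}.
\end{proof}

\subsection{Positivity for $d=7$}

\begin{lemma}\label{lem:seven}
Let $d=7$, and let $K$ be the density with characteristic function \eqref{eq:Km}. If $m>0$ is small enough, then $Q(\mu)\ge0$ for all bounded measurable $\mu$.
\end{lemma}

\begin{proof}
Write $r=|x|$ and $H(r)=(3+3r+r^2)e^{-r}$. The fundamental solution of $m^2-\Delta$ on $\reals^7$ is $H(mr)/(16\pi^3r^5)$. By partial fractions,
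$$K=c_m\,k(r)/r^5,\qquad k(r)=H(mr)-H(r),\qquad c_m>0 .$$
Since $H(r)=3-r^2/2+O(r^4)$, the function $k(r)/r^2$ is entire in $(m,r)$. In particular, the derivatives of $K$ of order at most two are $O(r^{-5})$ near the origin. They are integrable, and the integrations by parts below produce no boundary terms.

\emph{Step 1: reduction to two scalar inequalities.} By approximation, it suffices to treat smooth compactly supported $\mu$. Let $\sigma=1+m^2$ and $B=\Delta^2-\sigma\Delta+m^2$, so that $BK=m^2\delta_0$. The function $u=K*\mu$ is a Schwartz function, and it satisfies $Bu=m^2\mu$ and $m^2u(0)^2=\int K\,B(u^2)$. As $Q(\mu)=2\int K\mu u-u(0)^2$, we obtain
$$m^2Q(\mu)=\int K\,\big(2uBu-B(u^2)\big).$$
Direct differentiation gives
$$2uBu-B(u^2)=m^2u^2+2\sigma|\nabla u|^2+2(\Delta u)^2-4\sum_{i,j}\partial_i\partial_j(\partial_iu\,\partial_ju).$$
Let $u_r$ and $\nabla_\tau u$ be the radial and tangential parts of $\nabla u$, and let primes denote derivatives in $r$. Dropping $m^2u^2$ and integrating by parts twice,
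\begin{align}\label{eq:Qlow}
\frac{m^2}2Q(\mu)\ge\int\Big[K(\Delta u)^2+(\sigma K-2K'')u_r^2+\Big(\sigma K-\frac{2K'}r\Big)|\nabla_\tau u|^2\Big].
\end{align}
Set $z(r)=6/r-1/2$ and $b=Kz$. Then $K(\Delta u)^2\ge2bu_r\Delta u-Kz^2u_r^2$. The vector field $\Phi=b\,x/r$ has integrable first derivatives, so
\begin{align*}
\int2bu_r\Delta u&=\int\Big[(\operatorname{div}\Phi)|\nabla u|^2-2\sum_{i,j}\partial_i\Phi_j\,\partial_iu\,\partial_ju\Big]\\
&=\int\Big[\Big(\frac{6b}r-b'\Big)u_r^2+\Big(b'+\frac{4b}r\Big)|\nabla_\tau u|^2\Big].
\end{align*}
Substitute this in \eqref{eq:Qlow} and write $K=c_mk/r^5$. The result is
$$\frac{m^2}2Q(\mu)\ge c_m\int r^{-5}\big(F_1u_r^2+F_2|\nabla_\tau u|^2\big),$$
where
\begin{align*}
F_1&=\Big(\sigma-\frac14+\frac1{2r}-\frac{24}{r^2}\Big)k+\Big(\frac{14}r+\frac12\Big)k'-2k'',\\
F_2&=\Big(\sigma+\frac1{2r}-\frac2{r^2}\Big)k+\Big(\frac4r-\frac12\Big)k'.
\end{align*}
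It remains to show that $F_1$ and $F_2$ are positive on $(0,\infty)$ for small $m$.

\emph{Step 2: the limit $m=0$.} Here $\sigma=1$, $e^rk'=r+r^2$, $e^rk''=1+r-r^2$ and $e^rk=r^2E(r)$, with
$$E(r)=\frac12+\sum_{j\ge1}\frac{3r^j}{(j+2)!}.$$
Consequently,
\begin{align*}
e^rF_1&=\Big(\frac{3r^2}4+\frac r2-24\Big)E+12+\frac{25r}2+\frac{5r^2}2=\frac{3r}4+\frac{r^2}8-\frac{13r^3}{80}+\frac{r^4}{160}+\frac{11r^5}{1680}+\cdots,\\
e^rF_2&=\Big(r^2+\frac r2-2\Big)E+4+\frac{7r}2-\frac{r^2}2=3+\frac{11r}4+0\cdot r^2+\cdots .
\end{align*}
For $j\ge3$, the coefficients of $r^j$ in the two series are $3/(j+2)!$ times
$$\tfrac34(j+2)(j+1)+\tfrac12(j+2)-24\qquad\text{and}\qquad(j+2)(j+1)+\tfrac12(j+2)-2,$$
respectively. All omitted coefficients are therefore positive. Thus $e^rF_2\ge3$ and
$$160\,e^rF_1/r\ge120+20r-26r^2+r^3+r^4>0,\qquad r\ge0,$$
because $120+r^4>21r^2$ and $20r+r^3\ge8r^2$.

\emph{Step 3: small $m>0$.} The function $H$ is decreasing, and $|H'|,|H''|\le H$. For $m\le1/10$, both $|k'|$ and $|k''|$ are at most $H(mr)/10+H(r)$. Also $H(r)/H(mr)\le H(r)/H(r/10)\to0$ as $r\to\infty$. So $|k'|,|k''|\le k/5$ for large $r$, and then
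$$F_1/k\ge\tfrac14-O(1/r),\qquad F_2/k\ge\tfrac9{10}-O(1/r),$$
uniformly in $m\le1/10$. Hence both functions are positive for $r\ge r_1$, with $r_1$ independent of $m$.

The functions $F_1$ and $F_2$ are entire in $(m,r)$. If $k=\gamma r^2+O(r^3)$, then $F_1(0)=(-24+28-4)\gamma=0$, so $F_1/r$ is entire as well. By Step 2, $F_1/r$ and $F_2$ are strictly positive on $[0,r_1]$ when $m=0$. By uniform continuity, they remain so for small $m$.
\end{proof}

\subsection{Bounding the Bias for the Yukawa Kernel}

The next bound has leading constant one and requires no smoothness of $p$, not even across the boundary of $\Omega$.

\begin{lemma}\label{lem:yukawa}
Let $K=G$. Under (A1) and (A2), every bounded $\lambda$-Lipschitz function $g$ on $\reals^d$ satisfies
$$\norm{Tf-f}^2\le\norm{g-f}^2+C\lambda^2h^2 .$$
\end{lemma}

\begin{proof}
Extend $f$ by zero. We may replace $p,f,g$ by their mollifications, since $q>0$ everywhere and both sides pass to the limit by dominated convergence. Thus all three functions are smooth, $|f|\le1$, and $p\le\kappa$ is a density supported in $[-1,2]^d$.

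For $|u|\ge1$, the first two derivatives of $G$ are $O(G)$, and $\log G(u)\sim-|u|$ at infinity. It follows that $q$ decays exponentially, its first two derivatives are $O(q)$, and $|\log q(x)|=O(1+|x|)$. Likewise, $v=Tf$ and its first two derivatives are bounded. This justifies the integrations by parts below.

We have $q-h^2\Delta q=p$ and $qv-h^2\Delta(qv)=fp$. Therefore $p(f-v)=-h^2(q\Delta v+2\nabla q\cdot\nabla v)$. With $w=v-g$, this gives
$$\inner{f-v,w}=h^2\int\nabla v\cdot(q\nabla w-w\nabla q),\qquad\norm w^2=\int qw^2+2h^2\int w\nabla w\cdot\nabla q .$$
Substitute $\nabla v=\nabla w+\nabla g$. The terms containing $w\nabla w\cdot\nabla q$ cancel, and completing two squares yields
\begin{align*}
\norm{f-g}^2-\norm{f-v}^2&=\norm w^2+2\inner{f-v,w}\\
&=\int\Big[2h^2q\,(|\nabla w|^2+\nabla g\cdot\nabla w)+qw^2-2h^2w\nabla g\cdot\nabla q\Big]\\
&\ge-\lambda^2h^2\Big(\frac12+h^2\int\frac{|\nabla q|^2}q\Big).
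\end{align*}
Finally, by the equation for $q$, the bound $q\le\kappa$ and Jensen's inequality,
$$h^2\int\frac{|\nabla q|^2}q=\int(p-q)\log q\le\log\kappa+\int|x|\,q(x)\,dx+\log\int e^{-|x|}dx\le C .$$
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:crit}--\ref{thm:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Suppose $Q\ge0$. For bounded $\psi$ and $\varphi=\psi-T\psi$, Lemma~\ref{lem:adj} gives $\norm\varphi^2=\inner{\psi,\varphi-T^*\varphi}\le\norm\psi\norm\varphi$. Thus $\norm{\psi-T\psi}\le\norm\psi$. Apply this to $\psi=f-g$, where $g\in\Sigma(\beta,L)$ and $|g|\le1$:
\begin{align}\label{eq:contr}
\norm{f-Tf}\le\norm{f-g}+\norm{g-Tg}\le\norm{f-g}+C\,\En\min\{1,|hU|^\beta\}.
\end{align}
The last term tends to zero with $h$. By Lemma~\ref{lem:stoch}, the kernel is agnostic.

Now suppose $Q(\nu)<0$ for some $\nu$ with $|\nu|\le1$. By approximation, we may take $\nu$ continuous with compact support. Repeating it with a large period in each coordinate, we may instead take it continuous and periodic. Then $\Lambda(z)=Q(\nu(z+\cdot))$ is continuous and periodic, and $\Lambda(0)<0$. Choose a positive continuous function $\pi$, with the same period and mean one, so concentrated near the origin of each period that $\pi\Lambda$ has mean $-\gamma<0$.

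Let $p(x)$ be proportional to $\pi(x/h)$ on $\Omega$. It satisfies (A2) with $\kappa=\max\pi/\min\pi$, and its normalizing constant tends to one as $h\to0$. Set
$$\mu(x)=\nu(x/h)\ind{x\in\Omega},\qquad\varphi=\mu q/p,\qquad\psi=\varphi-T^*\varphi .$$
On $\Omega$ we have $|\psi|\le M$, where $M=\kappa^2+1$. The difference between $Q(\mu(z+h\,\cdot))$ and $\Lambda(z/h)$ is at most a constant times the probability that $z+hU$ or $z+hU+hU'$ lies outside $\Omega$. This probability tends to zero at each interior point $z$. Also, $\int\Lambda(z/h)p(z)dz\to-\gamma$ by periodicity. Lemma~\ref{lem:adj} now shows that $\norm\psi^2-\norm\varphi^2\to\gamma$. Hence
$$\norm{\psi-T\psi}^2\ge2\inner{\psi-T\psi,\varphi}-\norm\varphi^2=2\norm\psi^2-\norm\varphi^2=\norm\psi^2+\gamma+o(1).$$
Take $Y=\psi(X)/M$. Along any admissible sequence of bandwidths, Lemma~\ref{lem:stoch} gives $\En(f_n(X)-Y)^2\ge\En Y^2+\gamma/M^2+o(1)$. Since $0\in\Sigma(\beta,L)$, the kernel is not agnostic.
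\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $\theta=\theta_d$, and suppose that $K$ is agnostic with $\int K^{1+\theta}<\infty$. By Theorem~\ref{thm:crit}, $Q(\min\{K^\theta,j\})\ge0$ for every $j$. Monotone convergence gives
$$2\iint K(x)^{1+\theta}K(y-x)K(y)^\theta\,dx\,dy\ge\Big(\int K^{1+\theta}\Big)^2,$$
which contradicts Lemma~\ref{lem:conv}. So $\int K^{1+\theta}=\infty$. As $K^{1+\theta}\le K+K^2$, the kernel is not square integrable, and hence not bounded.

If $K(u)\le C|u|^{-a}$, the integral can diverge only at the origin, so $a\ge d/(1+\theta)\ge d-4$. For $d\le11$, this also gives $a\ge d-2-22/d$. For $d>11$,
$$\frac d{1+\theta}=d-2-\frac{16d-44}{d^2-7d+22}\ge d-2-\frac{22}d,$$
where the inequality reduces to $(d-11)(3d-22)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The density with characteristic function \eqref{eq:Km} is the convolution of $G$ with a dilate of $G$. It is a mixture of centered Gaussian densities, and hence a kernel. By Plancherel's theorem, it is square integrable for $d\le7$.

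The kernel in dimension $d\le7$ is a marginal of the kernel in dimension $7$. Applying Lemma~\ref{lem:seven} to functions of the first $d$ coordinates shows that $Q\ge0$, so the kernel is agnostic. If $f\in\Sigma(\beta,L)$, then \eqref{eq:contr} with $g=f$ on $\Omega$ and Lemma~\ref{lem:stoch} give $\En\norm{f_n-f}^2\le Ch^{2\beta}+C/(nh^d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) Let $g\in\Sigma(\beta,L)$ with $|g|\le1$. Put $\delta=h^{2/(2-\beta)}$ and $\lambda=L\delta^{\beta-1}$. The function $\tilde g(x)=\inf_y\{g(y)+\lambda|x-y|\}$ is $\lambda$-Lipschitz, takes values in $[-1,1]$, and satisfies $0\le g-\tilde g\le L\delta^\beta$. Thus $\norm{\tilde g-f}^2\le\norm{g-f}^2+4L\delta^\beta$, while $\lambda^2h^2=L^2\delta^\beta$. Lemmas~\ref{lem:stoch} and~\ref{lem:yukawa} give
$$R_\kappa(f_n)\le Ch^{2\beta/(2-\beta)}+CV(nh^d).$$
In particular, $G$ is agnostic.

For $d\le3$, the kernel is square integrable and $V(N)\le C/N$. For $d\ge4$ and $N\ge1$, use $G(u)\le C|u|^{2-d}$ and split the integral defining $V$ at the radii $N^{-1/(d-2)}$ and $1$. This gives $V(N)\le C(1+\log N)/N$ for $d=4$, and $V(N)\le CN^{-2/(d-2)}$ for $d\ge5$. For $d\ge5$, the stated bandwidth balances the two terms. For $\beta=1$, take $h=n^{-1/(2+d)}$ if $d\le3$ and $h=(\log n/n)^{1/6}$ if $d=4$.

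(ii) By clipping, we may assume $|\tilde f_n|\le1$. Let $X$ be uniform, and divide $\Omega$ into cubes of side $\delta$, where $1/\delta$ is an integer. Let $f$ equal an independent random sign on each cube, and let $Y=f(X)$. On each cube $I$, define
$$g(x)=\lambda f(x)\operatorname{dist}(x,\partial I),\qquad\lambda=\min\{L,1\}\,\delta^{\beta-1},$$
and put $g=0$ outside $\Omega$. Then $|g(x)-g(y)|\le\lambda\min\{|x-y|,\delta\}$, so $g\in\Sigma(\beta,L)$. Since $|g|\le1$, we have $\norm f^2-\norm{f-g}^2\ge\int|g|\ge c\delta^\beta$. Averaging over the signs as well as the sample,
\begin{align}\label{eq:signs}
R_1(\tilde f_n)\ge c\delta^\beta-2\,\En\inner{f,\tilde f_n}.
\end{align}
Cubes that contain no data contribute zero to the last expectation, so it is at most $n\delta^d$. Choose $\delta$ of order $n^{-1/(d-\beta)}$, with a small enough constant.

(iii) Write $f_n(x)=\sum_iw_i(x)Y_i$. Let $N_x$ count the indices $j\ge2$ with $|X_j-x|\le r_0h$. Since $K$ is bounded, $w_1(x)\le C/(1+N_x)$. The variable $N_x$ is binomial, independent of $X_1$, and has success probability at least $ch^d$. Hence $\En[w_1(x)|X_1]\le C/(nh^d)$. In the construction of part (ii), only data in the cube containing $x$ contribute to $\En f(x)f_n(x)$. So $\En\inner{f,f_n}\le C(\delta/h)^d$. Taking $\delta$ of order $h^{d/(d-\beta)}$ in \eqref{eq:signs}, with a small enough constant, gives
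$$R_1(f_n)\ge ch^{d\beta/(d-\beta)}.$$
Next, let $Y$ be a random sign independent of $X$. The excess loss is then $n\int_\Omega\En w_1(x)^2dx$. On the event $|X_1-x|\le r_0h$, the numerator of $w_1(x)$ is at least $c_0$, and the conditional mean of its denominator is at most $\sup K+nh^d\le Cnh^d$. Jensen's inequality gives
$$R_1(f_n)\ge c/(nh^d).$$
The first bound is at least $cn^{-\beta/d}$ if $h^d\ge n^{-(d-\beta)/d}$, and the second is at least $cn^{-\beta/d}$ otherwise.
\end{proof}

\section{Discussion}

In a well-specified model, the singularity of the kernel is optional, and it does no harm if $K$ is square integrable. Once the assumption on $f$ is removed, square integrable kernels suffice for consistency exactly up to dimension seven. From dimension eight on, a singularity is compulsory, and it must be stronger than the well-specified theory allows.

Our lower bounds concern the worst case: the unfavorable distribution changes with $n$, and the constant $\kappa$ in Theorem~\ref{thm:crit} depends on the kernel. As in \citet{BRT}, the kernel is fixed and the bandwidth is deterministic. Theorem~\ref{thm:high} makes no claim about kernels tuned to $n$ or $\kappa$, or about bandwidths chosen from the data.

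Two questions remain open. The kernel \eqref{eq:Km} is bounded for $d\le3$, and no bounded kernel is agnostic for $d\ge8$. We do not know whether a bounded agnostic kernel exists for $4\le d\le7$, although Theorem~\ref{thm:rate} shows that its rate on the Lipschitz class would be suboptimal. We also do not know the smallest exponent of an agnostic kernel for $d\ge8$, which lies between $\max\{d-4,\,d-2-22/d\}$ and $d-2$.

\end{document}
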